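\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bx}{\bm{x}}\newcommand{\bg}{\bm{g}}\newcommand{\bu}{\bm{u}}
\newcommand{\bs}{\bm{s}}\newcommand{\br}{\bm{r}}\newcommand{\bc}{\bm{c}}
\newcommand{\bz}{\bm{z}}\newcommand{\bl}{\bm{\lambda}}\newcommand{\bG}{\bm{G}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\cP}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}\newcommand{\e}{\epsilon}

\begin{document}
\title{Violation-free multi-agent optimization over directed networks with delays and no common clock}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we show that a network can minimize a separable convex cost exactly, without ever violating its coupling constraints, when communication is one-way, delayed and asynchronous. Tan, Liu, Johansson and Dimarogonas obtained these two properties for linear constraints on a fixed, undirected and delay-free graph, assuming local strict feasibility for every allocation. We allow convex coupling and local constraints and need only one strictly feasible allocation. The agents pass on unused budget together with a barrier weight, which keeps the constraints satisfied under arbitrary delays and packet losses. On time-varying unbalanced digraphs with bounded delays, and on fixed strongly connected digraphs with arbitrary finite delays, the cost error after $k$ updates is $O(k^{-1/2})$, and no parameter has to be tuned. For compact local sets, a second algorithm attains $O(1/(k\log k))$. We prove that no summable rate is possible for algorithms that use digital messages or depend continuously on the data. For convex programs whose data drift by $\nu$ per update, as in safe distributed control, the optimal violation-free tracking error is shown to be of order $\sqrt\nu$.
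\end{abstract}

\section{Introduction}

Many decisions in power grids and robot teams are taken by agents that have private objectives and draw on common resources. Such problems are called \textit{constraint-coupled}, as opposed to \textit{cost-coupled} \cite{notarnicola}. Each agent has its own variable, and the agents interact only through the constraints in
\begin{equation}\label{eq:problem}
\min_{\bx_1,\dots,\bx_N}\ \sum_{i=1}^N f_i(\bx_i)\quad\text{s.t.}\quad\sum_{i=1}^N\bg_i(\bx_i)\le\bm 0 .
\end{equation}

Dual methods solve \eqref{eq:problem} by seeking consensus on the multipliers \cite{falsone}, and primal decomposition methods by negotiating a share of the constraints for each agent \cite{notarnicola}. Time-varying digraphs have also been considered \cite{kim}. In general, such methods meet the coupling constraints only in the limit. When intermediate decisions are applied to a plant, one needs a \textit{violation-free} algorithm, whose decisions are feasible at all times.

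Our starting point is the main theorem of Tan, Liu, Johansson and Dimarogonas \cite[Theorem~1]{tan}. For affine $\bg_i$, it gives a primal decomposition flow that is violation-free and asymptotically optimal, provided that the flow has a solution. It rests on two strong hypotheses. First, every local problem must be strictly feasible for every allocation, which excludes bounded inputs. Second, the graph must be fixed and undirected, and messages must arrive instantly. The second hypothesis is needed for feasibility itself, because the two ends of a link change their shares by opposite amounts at the same moment. If the agent that gains acts before the agent that loses, a constraint can be violated.

Related violation-free methods keep two-way, synchronized communication. The accelerated method in \cite{liu} is exact under a rank condition, the methods in \cite{wu,mestres} approach a neighborhood of the optimum, and \cite{yong} tracks time-varying strongly convex problems approximately under a rank condition; see also \cite{wuzhu}. Closest to our problem class is the work of Li, De Carli and Dimarogonas \cite{li}. Their logarithmic barrier flow needs only one strictly feasible allocation, but it retains an error proportional to the barrier weight, and its optimality for time-varying data is left open. For a single resource balance, weight-balanced digraphs are covered in \cite{cherukuri}, and delays, with a common time index, in \cite{doost}. To the best of our knowledge, no exact violation-free algorithm has been given for \eqref{eq:problem} on unbalanced, delayed and asynchronous networks.

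This paper makes the following contributions.
\begin{enumerate}
\item We give an algorithm that is violation-free whatever the delays, losses and timing. It converges to the exact optimal value on time-varying digraphs, at the rate $O(k^{-1/2})$ when a solution exists. It needs no smoothness, strong convexity, rank condition, boundedness or knowledge of global constants, and each message consists of $M+1$ numbers, where $M$ is the number of coupling constraints (Theorem~\ref{thm:main}).
\item For compact local sets, we improve the rate to $O(1/(k\log k))$ with the same safety guarantee (Theorem~\ref{thm:fast}). Programs that drift by $\nu$ per update are tracked without violation and with error $O(\sqrt\nu)$ (Theorem~\ref{thm:track}).
\item We prove matching limitations. Without a common clock, strict feasibility cannot be dropped, no summable rate is attainable by digital or continuous algorithms, and the order $\sqrt\nu$ is optimal (Theorem~\ref{thm:lower}).
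\end{enumerate}

Several ingredients are borrowed. Releasing a share of a constraint before another site may use it is the principle of the demarcation protocol for databases \cite{demarcation}. Splitting a quantity together with a weight is the push-sum mechanism \cite{kempe}. Pang \cite{pang} combined it with a monotone dual objective for cost-coupled problems on unreliable digraphs, and our potential function is in the same spirit. The inverse barrier is due to Carroll \cite{carroll}. Other tools are credited where they are used.

Section~\ref{sec:setup} states the problem. Sections~\ref{sec:equiv} and~\ref{sec:sens} develop the decomposition and its sensitivity analysis, and Section~\ref{sec:alg} proves the main theorem. The compact and time-varying cases follow in Sections~\ref{sec:compact} and~\ref{sec:cbf}. Section~\ref{sec:lower} contains the lower bounds.

\section{Preliminaries and problem setup}\label{sec:setup}

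\textit{Notations:} Vector inequalities and the positive part $(\cdot)_+$ are entrywise, $\|\cdot\|$ is the Euclidean norm, and $s^m$ is the $m$-th entry of $\bs\in\R^M$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the problem data and on the integer $B$ below, but never on the update index.

\subsection{Problem setup}
Consider \eqref{eq:problem} with $N\ge2$ agents. Only agent $i$ knows $f_i:\R^{d_i}\to\R\cup\{\infty\}$ and $\bg_i:\R^{d_i}\to\R^M$. Local constraints are encoded in the domain $X_i$ of $f_i$. Write $X=\prod_iX_i$, $f(\bx)=\sum_if_i(\bx_i)$ and $\bg(\bx)=\sum_i\bg_i(\bx_i)$. A point $\bx$ is feasible if $\bx\in X$ and $\bg(\bx)\le\bm0$.

\begin{assumption}\label{as:convex}
Each $f_i$ is closed, proper and convex, and each entry of $\bg_i$ is convex.
\end{assumption}
\begin{assumption}\label{as:finite}
The infimum $f^\star$ of \eqref{eq:problem} is a real number.
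\end{assumption}
\begin{assumption}\label{as:start}
Agent $i$ is given $\bx_i^0\in X_i$ and $\bu_i^0\in\R^M$ with $\bg_i(\bx_i^0)<\bu_i^0$, where $\sum_i\bu_i^0=\bm0$.
\end{assumption}

In particular, $\bg(\bx^0)\le-\sigma\bm1$ for some $\sigma>0$.

\subsection{Communication model}
The agents wake up at arbitrary instants. For the analysis only, we number the wake-ups of all agents in chronological order and call them \textit{events} $k=1,2,\dots$, with times $t_k\to\infty$ and $t_0=0$. At an event, one agent reads packets that have reached it, changes its decision, and sends a packet to each of $D\in\{0,\dots,N-1\}$ other agents. It knows $D$, which may vary. A packet is read at most once and is \textit{in transit} until then, so a lost packet stays in transit forever. The joint decision on $[t_k,t_{k+1})$ is denoted by $\bx(k)$. The agents have no common clock and need no identifiers.

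In Theorems~\ref{thm:main} and~\ref{thm:fast}, the next assumption is used for convergence but not for feasibility.

\begin{assumption}\label{as:net}
There is an integer $B$, unknown to the agents, such that a packet sent at event $k$ is read by event $k+B$, and the links used in any $B$ consecutive events form a strongly connected digraph on all agents.
\end{assumption}

This holds, with $k$ of the order of $t_k$, if the delays are bounded, the times between the wake-ups of each agent are bounded above and away from zero, and the links used in every time interval of some fixed length form a strongly connected digraph.

\begin{remark}[Unbounded delays]\label{rem:delay}
On a fixed strongly connected digraph, Assumption~\ref{as:net} can be enforced for arbitrary finite delays by a synchronizer \cite{awerbuch}. Each agent sends to all out-neighbors at every update. For $n\ge1$, it makes its $(n+1)$-th update once the $n$-th packet of every in-neighbor has arrived, and reads exactly these packets. An agent with the fewest updates can always proceed eventually. The update counts differ by at most $N-1$, so after event $k$ each is within $N-1$ of $k/N$. Hence $B=2N^2$ is admissible.
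\end{remark}

Our approach rests on two observations. First, if only unused budget is transmitted, timing cannot affect feasibility. Second, if this budget travels with a barrier weight and the barrier is homogeneous, then splitting it costs nothing, while merging it lowers the total cost unless the local multipliers already agree.

\section{Equivalent problem}\label{sec:equiv}

Give agent $i$ a budget $\bu_i$, and let each packet $p$ in transit carry an amount $\bs_p$. Consider
\begin{equation}\label{eq:equiv}
\begin{aligned}
\min\ f(\bx)\quad\text{s.t.}\quad&\bg_i(\bx_i)\le\bu_i,\quad\bs_p\ge\bm0,\\
&\textstyle\sum_i\bu_i+\sum_{p\text{ in transit}}\bs_p=\bm0 .
\end{aligned}
\end{equation}
These constraints imply $\bg(\bx)\le\bm0$. Conversely, a feasible $\bx$ satisfies them with $\bs_p=\bm0$ and $\bu_i=\bg_i(\bx_i)-\bg(\bx)/N$. Thus \eqref{eq:problem} and \eqref{eq:equiv} are equivalent.

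A \textit{parcel} is a pair $(\bs,w)$ of a slack $\bs>\bm0$ and a scalar weight $w>0$. Each packet is a parcel, and agent $i$ holds the parcel $(\bu_i-\bg_i(\bx_i),w_i)$. The barrier of a parcel is
\[
\psi(\bs,w)=\sum_{m=1}^M\frac{w^2}{s^m},
\]
with $\psi=\infty$ unless $\bs>\bm0$. Fix a positive nonincreasing sequence $\e_n$ with $\sup_n\e_n/\e_{2n}<\infty$. Agent $i$ starts from $\bx_i^0$, $\bu_i^0$, $w_i=\e_0$ and a counter $n_i=0$. When it wakes up, it first \textit{merges} its parcel with the parcels $p$ that it reads:
\begin{equation}\label{eq:merge}
\begin{gathered}
n_i\leftarrow n_i+1,\qquad\bu_i\leftarrow\bu_i+\textstyle\sum_p\bs_p,\\
w_i\leftarrow\min\{w_i+\textstyle\sum_pw_p,\ \e_{n_i}\}.
\end{gathered}
\end{equation}
With $\tilde f_i=f_i+\e_{n_i}\|\cdot\|^4$, it then solves the local problem
\begin{equation}\label{eq:local}
\min_{\bx_i}\ \tilde f_i(\bx_i)+\psi(\bu_i-\bg_i(\bx_i),w_i).
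\end{equation}
Finally, it \textit{splits} its parcel into $D+1$ equal parcels $(\bs,w)$, keeps one and sends the others:
\begin{equation}\label{eq:split}
\begin{gathered}
(\bs,w)=(\bu_i-\bg_i(\bx_i),w_i)/(D+1),\\
\bu_i\leftarrow\bu_i-D\bs,\qquad w_i\leftarrow w .
\end{gathered}
\end{equation}
Let $\cP_k$ be the set of parcels, held or in transit, after event $k$.

\begin{proposition}[Constraint satisfaction]\label{prop:safe}
Under Assumptions~\ref{as:convex} and~\ref{as:start}, problem \eqref{eq:local} has a unique solution at every event, and $\bx(k)\in X$ satisfies
\begin{equation}\label{eq:conserve}
\bg(\bx(k))=-\sum_{p\in\cP_k}\bs_p<\bm0 .
\end{equation}
\end{proposition}
\begin{proof}
We use induction on $k$, starting from Assumption~\ref{as:start}. Merging does not decrease $\bu_i$, so the objective of \eqref{eq:local} is finite at the previous decision. It is closed and strictly convex, and it is coercive because $f_i$ has an affine minorant and $\psi\ge0$. Hence it has a unique minimizer, which lies in $X_i$ and has positive slack. Steps \eqref{eq:merge} and \eqref{eq:split} preserve the equality in \eqref{eq:equiv}, which gives \eqref{eq:conserve}.
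\end{proof}

\section{Sensitivity analysis of the local and global problems}\label{sec:sens}

Assumptions~\ref{as:convex}--\ref{as:start} are in force in this section. To a parcel $p$ we attach the vector $\br_p$ with entries $r_p^m=(w_p/s_p^m)^{1/2}$. Define the potential
\begin{equation}\label{eq:V}
V_k=\sum_i\tilde f_i(\bx_i(k))+\sum_{p\in\cP_k}\psi(\bs_p,w_p),
\end{equation}
where $\tilde f_i$ uses the current counter. Then $V_k\ge f(\bx(k))\ge f^\star$.

\begin{proposition}[Multipliers and descent]\label{prop:descent}
Let agent $i$ wake up at event $k$. Let $\mathcal Q$ be the set of parcels that it merges, including its own, let $\br$ be the common vector of the parcels that it creates, and put $c_i^m=(r^m)^4$. Then
\begin{enumerate}
\item $\bx_i(k)$ minimizes $\tilde f_i+\bc_i^\top\bg_i$;
\item $V_{k-1}-V_k\ge\Delta_k:=\sum_{p\in\mathcal Q}w_p\|\br_p-\br\|^2$.
\end{enumerate}
\end{proposition}
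\begin{proof}
Write $\bx^+=\bx_i(k)$, and let $(\bs,w)$ be the parcel of agent $i$ just before the split. Then $\nabla_{\bs}\psi(\bs,w)=-\bc_i$. Take $\bx'\in X_i$ and a small $\theta>0$. By convexity and the monotonicity of $\psi$, the objective of \eqref{eq:local} at $\bx^++\theta(\bx'-\bx^+)$ is at most
\[
(1-\theta)\tilde f_i(\bx^+)+\theta\tilde f_i(\bx')+\psi\big(\bs-\theta(\bg_i(\bx')-\bg_i(\bx^+)),w\big).
\]
At $\theta=0$ this is the optimal value, so its derivative there is nonnegative. This is Point 1).

Increasing the counter does not increase the potential, and splitting does not change it because $\psi$ is homogeneous of degree one. Moreover, $\bg_i(\bx^+)-\bg_i(\bx_i(k-1))=\sum_{\mathcal Q}\bs_p-\bs$. By Point 1), $V_{k-1}-V_k$ is therefore at least
\[
\bc_i^\top\Big(\sum_{p\in\mathcal Q}\bs_p-\bs\Big)+\sum_{p\in\mathcal Q}\psi(\bs_p,w_p)-\psi(\bs,w).
\]
Consider the contribution of one constraint and drop its index $m$. Since $s_p=w_p/r_p^2$, $s=w/r^2$ and $w\le\sum_{\mathcal Q}w_p$, it equals
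\[
\sum_{p\in\mathcal Q}w_p\Big(\frac{r^4}{r_p^2}+r_p^2\Big)-2wr^2\ \ge\ \sum_{p\in\mathcal Q}w_p\frac{(r_p^2-r^2)^2}{r_p^2}.
\]
Each quotient on the right is at least $(r_p-r)^2$. Summing over the constraints gives Point 2).
\end{proof}

The parcels created at an event are called the \textit{children} of those merged at it. Descendants are defined accordingly, and each parcel counts as its own descendant. Put
\[
H=2NB,\qquad\delta_k=\max_{p,p'\in\cP_k}\|\br_p-\br_{p'}\|.
\]

\begin{lemma}[Mixing]\label{lem:mix}
Under Assumption~\ref{as:net}, for every $k$,
\begin{enumerate}
\item each parcel in $\cP_{k+H}$ descends from each parcel in $\cP_k$;
\item $\e_k\le\e_{n_i}\le C\e_k$ for all $i$, and $\kappa\e_k\le w_p\le C\e_k$ for all $p\in\cP_k$, where $|\cP_k|\le H$;
\item $\Delta_{k+1}+\dots+\Delta_{k+H}\ge\kappa\e_k\delta_k^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

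The next result shows that a small disagreement certifies near-optimality. Write $\hat\delta_k=\delta_k(1+\|\bx(k)\|)$.

\begin{proposition}[Optimality gap]\label{prop:gap}
Let Assumption~\ref{as:net} hold and let $\varrho>0$. There is $C$ such that, whenever $k\ge B$ and $\hat\delta_k\le1$, every feasible $\bx'$ with $\|\bx'\|\le\varrho$ satisfies
\begin{equation}\label{eq:gap}
V_k\le f(\bx')+C\e_k+C\delta_k\|\bx(k)-\bx'\|.
\end{equation}
\end{proposition}
\begin{proof}
We may assume $\varrho\ge\|\bx^0\|$. Write $\bx=\bx(k)$. Let $R$ be the largest entry of the vectors $\br_p$, $p\in\cP_k$, and let $\underline c^m=\min_{p}(r_p^m)^4$. Every agent has woken up, and the multiplier $\bc_i$ of its last update comes from the parcel that it holds. Thus
\[
0\le c_i^m-\underline c^m\le4R^3\delta_k .
\]
Let $\Psi$ be the second sum in \eqref{eq:V}. Lemma~\ref{lem:mix} and \eqref{eq:conserve} give
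\[
-\underline{\bc}^\top\bg(\bx)\le\sum_{p,m}(r_p^m)^4s_p^m=\Psi\le C\e_kR^2 .
\]
Let $\bx'\in X$ with $\|\bx'\|\le\varrho$. The subgradients of $g_i^m$ are bounded on bounded sets, so $g_i^m(\bx_i')-g_i^m(\bx_i)\le C\|\bx-\bx'\|$. Point 1) of Proposition~\ref{prop:descent} now yields
\begin{align}
V_k&\le\sum_i\big[\tilde f_i(\bx_i')+\bc_i^\top(\bg_i(\bx_i')-\bg_i(\bx_i))\big]+\Psi\notag\\
&\le f(\bx')+\underline{\bc}^\top\bg(\bx')+C\e_k(1+R^2)\notag\\
&\qquad+CR^3\delta_k\|\bx-\bx'\|.\label{eq:gap2}
\end{align}
First take $\bx'=\bx^0$. Some entry of $\underline{\bc}$ is at least $R^4-4R^3\delta_k$, so $\underline{\bc}^\top\bg(\bx^0)\le-\sigma(R^4-4R^3\delta_k)$. Since $f(\bx^0)-V_k\le C$ and $\hat\delta_k\le1$, we obtain $\sigma R^4\le C(1+R^3)$, and hence $R\le C$. For feasible $\bx'$ we have $\underline{\bc}^\top\bg(\bx')\le0$, and \eqref{eq:gap2} reduces to \eqref{eq:gap}.
\end{proof}

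\section{Proposed algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} collects the steps of agent $i$. It is driven by events, and the decisions are held constant in between.

\begin{algorithm}
\caption{Asynchronous Violation-Free Optimization}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Stored state:} $\bx_i,\bu_i,w_i,n_i$
\State \textbf{Initialization:} $\bx_i=\bx_i^0$, $\bu_i=\bu_i^0$, $w_i=\e_0$, $n_i=0$
\For{each wake-up}
\State Read incoming parcels and merge them by \eqref{eq:merge}
\State Set $\bx_i$ to the solution of \eqref{eq:local}
\State Split by \eqref{eq:split} and send one parcel to each receiver
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:convex}--\ref{as:start}, run Algorithm~\ref{alg:main} with $\e_n=(n+1)^{-1/2}$.
\begin{enumerate}
\item For every pattern of wake-ups, links, delays and losses, the trajectory exists, is unique, and satisfies the local and coupling constraints at all times.
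\item If Assumption~\ref{as:net} holds, then $f(\bx(k))\to f^\star$.
\item If, in addition, \eqref{eq:problem} has an optimal solution, then $\bx(k)$ is bounded, its distance to the optimal set tends to zero, and
\[
0\le f(\bx(k))-f^\star\le C/\sqrt{k+1}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Point 1) is Proposition~\ref{prop:safe}. Put $E_k=V_k-f^\star$. By Proposition~\ref{prop:descent}, Lemma~\ref{lem:mix} and feasibility, $E_k$ is nonincreasing and
\begin{equation}\label{eq:two}
E_k-E_{k+H}\ge\kappa\e_k\delta_k^2,\qquad\e_k\sum_i\|\bx_i(k)\|^4\le E_k .
\end{equation}
The first inequality gives $\sum_k\e_k\delta_k^2<\infty$, and the second gives $1+\|\bx(k)\|\le C\e_k^{-1/4}$. Thus $\sum_k\e_k^{3/2}\hat\delta_k^2<\infty$. Since $\sum_k\e_k^{3/2}=\infty$, we have $\hat\delta_k\to0$ along a subsequence. Along it, \eqref{eq:gap} shows that $\lim V_k\le f(\bx')$ for every feasible $\bx'$. Hence $V_k\to f^\star$, and Point 2) follows.

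For Point 3), take an optimal $\bx'$ in \eqref{eq:gap}. This gives
\begin{equation}\label{eq:three}
E_k\le C_1(\e_k+\hat\delta_k),\qquad k\ge B,
\end{equation}
where the case $\hat\delta_k>1$ is covered by choosing $C_1\ge E_0$. We claim that, for a large $A\ge\max\{1,4C_1,E_0/\e_H\}$, we have $E_k\le A\e_k$ at all positive multiples $k$ of $H$. This is true at $k=H$. Suppose that it holds at $k$ and fails at $k+H$. Then
\[
E_k\ge E_{k+H}>A\e_{k+H}\ge A\e_k/2,
\]
so \eqref{eq:three} gives $\hat\delta_k\ge A\e_k/(4C_1)$. By \eqref{eq:two}, $1+\|\bx(k)\|\le CA^{1/4}$, and therefore $\delta_k\ge\kappa A^{3/4}\e_k$. Using \eqref{eq:two} once more,
\[
\kappa A^{3/2}\e_k^3\le E_k-E_{k+H}<A(\e_k-\e_{k+H})\le\tfrac12AH\e_k^3 .
\]
Here $\kappa$ does not depend on $A$, so this is impossible for large $A$. The claim follows, and monotonicity gives $E_k\le C\e_k$ for all $k$. This is the stated rate. By \eqref{eq:two}, $\bx(k)$ is bounded. Its cluster points are optimal because $f$ is closed and $\bg$ is continuous, so its distance to the optimal set tends to zero.
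\end{proof}

\begin{remark}[Comparison]
Every problem covered by \cite[Theorem~1]{tan} is covered by Theorem~\ref{thm:main}. The local Slater condition of \cite{tan}, used at the zero allocation alone, is Assumption~\ref{as:start} with $\bu_i^0=\bm0$. A connected undirected graph falls under Remark~\ref{rem:delay}, now with arbitrary finite delays. Existence of the trajectory is a conclusion here, and no choice among multipliers arises.
\end{remark}

\begin{remark}[Memory, communication and failures]
Agent $i$ stores $d_i+M+2$ numbers and sends $M+1$ per packet, compared with $d_i+M$ and $2M$ in \cite{tan}. Lost packets, and agents that stop updating, may prevent optimality but never cause a violation. Retransmitting numbered packets turns losses into delays. As usual for push-sum on general digraphs, our constants grow at least exponentially with $NB$.
\end{remark}

\section{A compact case}\label{sec:compact}

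Algorithm~\ref{alg:main} can also be used to follow a slowly moving target safely. In this section we obtain a faster rate by computing such a target separately.

\begin{assumption}\label{as:compact}
Each $X_i$ is compact, and $f_i$ is Lipschitz on $X_i$.
\end{assumption}

For $\bz\in X$ put $v=\|\bg(\bz)_+\|_1$. By convexity, the point $\bz'=(\sigma\bz+v\bx^0)/(\sigma+v)$ is feasible, and hence
\begin{equation}\label{eq:repair}
\|\bz'-\bz\|\le Cv,\qquad f^\star\le f(\bz')\le f(\bz)+Cv .
\end{equation}

We use Lamport's logical clocks \cite{lamport}. Agent $i$ keeps an integer $\ell_i$, initially $0$, and stamps its packets with it. On waking up, it sets $\ell_i$ to one plus the maximum of $\ell_i$ and the stamps that it reads. Let $\ell(k)=\max_i\ell_i(k)$. Under Assumption~\ref{as:net},
\begin{equation}\label{eq:clock}
\begin{gathered}
\ell(k+1)\le\ell(k)+1\le\ell(k+B),\\
\ell(k)-H\le\ell_i(k)\le\ell(k).
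\end{gathered}
\end{equation}
The first line holds because every agent wakes up in any $B$ consecutive events. The second follows from the first and from $\ell_i(k+H)\ge\ell(k)$, a consequence of Point 1) of Lemma~\ref{lem:mix}.

\begin{lemma}[Targets]\label{lem:plan}
Let Assumptions~\ref{as:convex}--\ref{as:compact} hold. For each integer $q\ge1$ there is a procedure that occupies $2q^2$ consecutive clock values, adds $M+2$ numbers to each stamped packet, and gives each agent a point $\bz_i\in X_i$ such that
\[
f(\bz)\le f^\star+Ce^{-\kappa q},\qquad\bg(\bz)\le Ce^{-\kappa q}\bm1 .
\]
The constants depend only on $N,M,B,\sigma$, the diameter of $X$, and the bounds and Lipschitz constants of $f_i,\bg_i$ on $X_i$. The agents need to know neither these constants nor a strictly feasible point.
\end{lemma}
\begin{proof}
See Appendix.
\end{proof}

Let $T_n=\exp(\exp(e^n))$ and $\bz^0=\bx^0$. For $n\ge1$, let $\bz^n$ be the output of this procedure, run with $q=\lfloor\sqrt{T_n}/2\rfloor$ on clock values in $[T_{n-1},T_n)$. Define $\hat\bx(\ell)=\bx^0$ for $\ell\le T_1$, and for $\ell\in[T_n,T_{n+1}]$, $n\ge1$,
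\begin{equation}\label{eq:target}
\hat\bx(\ell)=\bz^{n-1}+(\log\log\log\ell-n)(\bz^n-\bz^{n-1}).
\end{equation}

\begin{algorithm}
\caption{Violation-Free Optimization with Targets}\label{alg:fast}
\begin{algorithmic}[1]
\State \textbf{Initialization:} as in Algorithm~\ref{alg:main}, with $\ell_i=0$ and $\e_n=1/((n+2)\log(n+2))$
\For{each wake-up}
\State Update $\ell_i$ and advance the procedure of Lemma~\ref{lem:plan}
\State Perform Steps 4--6 of Algorithm~\ref{alg:main}, with $f_i$ replaced by the function $\|\bx_i-\hat\bx_i(\ell_i)\|$ restricted to $X_i$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:fast}
Let Assumptions~\ref{as:convex}--\ref{as:start} and~\ref{as:compact} hold. The decisions of Algorithm~\ref{alg:fast} are feasible at all times, for every pattern of wake-ups, links, delays and losses. Under Assumption~\ref{as:net},
\[
0\le f(\bx(k))-f^\star\le\frac{C}{k\log k},\qquad k\ge2 .
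\]
The constant depends on the costs only through their bounds and Lipschitz constants.
\end{theorem}
\begin{proof}
The proof of Proposition~\ref{prop:safe} is unaffected by changes of the cost that keep its domain, so feasibility holds. All estimates below are uniform over costs with given bounds and Lipschitz constants.

The curve \eqref{eq:target} has speed at most $C/(\ell\log\ell\log\log\ell)$. By \eqref{eq:clock}, $\ell(k)$ is of order $k$, and a clock jumps by at most $H+1$. Hence event $k$ moves a target by $o(\e_k)$, and the stacked targets $\hat\bx_i(\ell_i(k))$ are within $o(\e_k)$ of $\hat\bx(\ell(k))$.

Since $\log T_{n+1}=(\log T_{n-1})^{e^2}$, the errors in Lemma~\ref{lem:plan} for $\bz^{n-1}$ and $\bz^n$ are at most $CT_{n+1}^{-2}$. By convexity and \eqref{eq:repair}, there is thus a feasible $\bx'(k)$ within $o(\e_k)$ of the stacked targets such that $f(\bx'(k))\le f^\star+Ck^{-2}$.

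Let $V_k\ge0$ now be the potential \eqref{eq:V} formed with the current distance costs. At each event, the change of target raises it by $o(\e_k)$, after which Proposition~\ref{prop:descent} applies. By Lemma~\ref{lem:mix},
\begin{equation}\label{eq:follow}
V_{k+H}\le V_k-\kappa\e_k\delta_k^2+o(\e_k).
\end{equation}
The proof of Proposition~\ref{prop:gap} uses the costs only through Point 1) of Proposition~\ref{prop:descent} and an upper bound on the cost of $\bx^0$ minus $V_k$. It therefore applies to the distance costs with uniform constants. For large $k$ we have $\|\bx(k)-\bx'(k)\|\le V_k+\e_k$, so
\[
V_k\le C\e_k+C\delta_k(V_k+\e_k)\quad\text{if }\hat\delta_k\le1 .
\]
As $X$ is bounded, there are $\bar\delta,A>0$ such that $\delta_k\le\bar\delta$ implies $V_k\le A\e_k$. Combining this with \eqref{eq:follow} and $\e_{k+H}/\e_k\to1$, we get, for large $k$,
\[
V_{k+H}\le\max\{(A+1)\e_{k+H},\ V_k-\kappa\e_k\}.
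\]
Because $\sum_j\e_{jH}=\infty$, the bound $V_k\le(A+1)\e_k$ is reached at some large multiple of $H$. It persists at later multiples, since $(A+1)(\e_k-\e_{k+H})\le\kappa\e_k$ for large $k$. Intermediate events add $o(\e_k)$. Hence $\|\bx(k)-\bx'(k)\|\le C\e_k$, and the Lipschitz continuity of $f$ completes the proof.
\end{proof}

Algorithm~\ref{alg:fast} serves to identify the best possible order. Its constants are very large and its memory grows with $q$, so Algorithm~\ref{alg:main} is the one intended for implementation.

\section{A special case: time-varying programs in safe distributed control}\label{sec:cbf}

In control barrier function (CBF) designs, $\bx_i$ is the input of agent $i$, the cost is its squared distance to a nominal input, and the coupling constraints are the CBF conditions \cite{tan,li}. The data then vary along the state trajectory. We allow input bounds and general convex data $f_i(t,\cdot),\bg_i(t,\cdot)$, with optimal value $f^\star(t)$.

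\begin{assumption}\label{as:tv}
The sets $X_i$ are fixed, convex and compact. On them, the data are convex, bounded and Lipschitz, uniformly in $t$, and their values vary by at most $\nu$ over each interval $[t_k,t_{k+1}]$. For every $t$, some $\bx\in X$ satisfies $\bg(t,\bx)\le-\sigma\bm1$, and $\bx^0$ does so at $t=0$.
\end{assumption}

Moving constraints can only be met with a margin that anticipates the drift, so here $\nu$ is known and feasibility relies on Assumption~\ref{as:net}. Let $T=\lceil\nu^{-1/2}\rceil$ and fix $K>0$. When its clock enters $[(n-1)T,nT)$, each agent samples its data and adds $K\sqrt\nu\,\bm1$ to $\bg_i$. The agents run Lemma~\ref{lem:plan} on this sampled problem with $q=\lfloor\sqrt{T/2}\rfloor$ and obtain $\bz^n$. Let $\hat\bx(\ell)$ equal $\bz^0=\bx^0$ on $[0,T]$ and move linearly from $\bz^{n-1}$ to $\bz^n$ on $[nT,(n+1)T]$. Agent $i$ applies $\bx_i=\hat\bx_i(\ell_i)$.

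\begin{theorem}\label{thm:track}
Let Assumptions~\ref{as:net} and~\ref{as:tv} hold. For every sufficiently large $K$ there are $\nu_0,C_K>0$ such that, for $0<\nu\le\nu_0$ and $t\in[t_k,t_{k+1})$,
\begin{enumerate}
\item $\bx(k)\in X$ and $\bg(t,\bx(k))\le\bm0$ for all $k\ge0$;
\item $f(t,\bx(k))-f^\star(t)\le C_K\sqrt\nu$ for all $k\ge2BT$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof $C$ is independent of $K$ and $\nu$, and $\nu$ is small in terms of $K$. The point $\hat\bx(\ell(k))$ is a convex combination of at most two of the points $\bz^n$. By \eqref{eq:clock}, the samples behind them are at most $CT$ events old, so they differ from the data at time $t$ by at most $C\sqrt\nu$. Each of these sampled problems therefore has a point with margin $\sigma/2$, even after tightening, and the error in Lemma~\ref{lem:plan} is at most $\sqrt\nu$. Its optimal value is at most $f^\star(t)+C(1+K)\sqrt\nu$, as one sees by applying \eqref{eq:repair} in the sampled problem to an optimizer at time $t$. Consequently,
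\begin{align*}
\bg(t,\bz^n)&\le(C-K)\sqrt\nu\,\bm1,\\
f(t,\bz^n)&\le f^\star(t)+C(1+K)\sqrt\nu .
\end{align*}
The point $\bz^0$ is used only while $\ell(k)<2T$, hence only for $k<2BT$. It then satisfies the first inequality because of its initial margin. By convexity the inequalities pass to $\hat\bx(\ell(k))$. Finally, \eqref{eq:clock} gives $\|\bx(k)-\hat\bx(\ell(k))\|\le C/T\le C\sqrt\nu$, so they hold for $\bx(k)$ with a larger $C$. It remains to take $K\ge C$.
\end{proof}

Unlike \cite[Theorem~3]{tan} and \cite{yong}, Theorem~\ref{thm:track} requires no linear independence of the constraints, and unlike \cite{li}, it bounds the tracking error. The next section shows that, in this class of problems, the error cannot be removed.

\section{Lower bounds}\label{sec:lower}

Consider two agents with a two-way link whose delays lie in $[0,2\tau]$. Each agent has a perfect stopwatch that starts when it is switched on, and it holds $x_i^0$ before that. The switch-on times differ by an unknown amount of at most $\tau$. An algorithm is any deterministic rule that determines the messages and the measurable decision trajectory of an agent from its own data, its stopwatch, and the messages received so far with their local arrival times. It is violation-free if the decisions are feasible at all times in every such run.

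We use the problem
\begin{equation}\label{eq:example}
\min_{x_1,x_2\in[0,1]}-a_1x_1-a_2x_2\quad\text{s.t.}\quad x_1+x_2\le1,
\end{equation}
where $g_i=x_i-\frac12$, $\bx^0=\bm0$, and only agent $i$ observes $a_i\in[1,2]$. In the \textit{reference run}, both agents start at time $0$ and all delays equal $\tau$. Let $x_i(t)$ and $e(t)$ be the decisions and the cost error in that run.

\begin{theorem}\label{thm:lower}
Every violation-free algorithm has the following limitations.
\begin{enumerate}
\item If the constraint $x_1+x_2\ge1$ is added and $\bx^0=(\frac12,\frac12)$, then the decisions never change. Thus Assumption~\ref{as:start} cannot be weakened to a nonstrict inequality.
\item Suppose that, in the reference run, either (a) each $x_i(t)$ depends continuously on $(a_1,a_2)$, or (b) only countably many timed message histories occur up to any finite time as $(a_1,a_2)$ varies. Then no integrable function $\bar e$ satisfies $e(t)\le\bar e(t)$ for all $t\ge0$ and all $(a_1,a_2)$.
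\item Let $0<\nu\le\frac14$, $a_2=\frac32$ and $a_1(t)=\frac32-\sqrt\nu\sin(\sqrt\nu\,t/\tau)$, so that the data vary by at most $\nu$ in time $\tau$. Then the mean of $e$ over each successive period is at least $\sqrt\nu/(12\pi)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We use the shifting argument of Lundelius and Lynch \cite{lundelius}; see also \cite{halpern} on the impossibility of simultaneous actions. Switch agent 2 on at time $\theta\in[-\tau,\tau]$, and let messages take time $\tau+\theta$ towards it and $\tau-\theta$ away from it. Neither agent can tell this run from the reference run, so the decisions at time $t$ are $x_1(t)$ and $x_2(t-\theta)$. This remains valid in Point 3), where the data of agent 2 are constant. Hence
\begin{equation}\label{eq:shift}
(x_1(t),x_2(t'))\text{ is feasible whenever }|t-t'|\le\tau .
\end{equation}
In Point 1) this gives $x_1(t)=1-x_2(t')=x_1(t')$ for all such $t,t'$, so the decisions are constant.

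For \eqref{eq:example} with $a_1\ge a_2$ we have
\begin{equation}\label{eq:err}
e=(a_1-a_2)(1-x_1)+a_2(1-x_1-x_2),
\end{equation}
and symmetrically otherwise. Let $J_i(t)=\tau^{-1}\int_t^{t+\tau}x_i$. Then $J_1+J_2\le1$, and \eqref{eq:shift} and \eqref{eq:err} give, almost everywhere,
\begin{equation}\label{eq:J}
\tau\dot J_i(t)=x_i(t+\tau)-x_i(t)\le1-x_1(t)-x_2(t)\le e(t).
\end{equation}

For Point 2), suppose that $\bar e$ exists, and choose $t^*$ with $\int_{t^*}^\infty\bar e\le\tau/3$. If $a_1>a_2$, then $1-x_1$ is integrable by \eqref{eq:err}, so $J_1(t)\to1$, and \eqref{eq:J} gives $J_1(t^*)\ge2/3$. Likewise, $J_2(t^*)\ge2/3$ if $a_2>a_1$. In case (a), dominated convergence extends both inequalities to $a_1=a_2=\frac32$, contradicting $J_1+J_2\le1$.

In case (b), there are $a>b$ such that the instances $(a,a)$ and $(b,b)$ have the same message history up to $t^*+\tau$. The behavior of an agent depends only on its own parameter and on this history, so $(a,b)$ and $(b,a)$ produce it too. This is the rectangle argument of \cite{yao}. In the instance $(a,a)$, agent 1 thus acts as in $(a,b)$ and agent 2 as in $(b,a)$. Again both $J_i(t^*)$ are at least $2/3$, a contradiction.

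For Point 3), put $\gamma=\sqrt\nu$. Each period has length $2\pi\tau/\gamma$. It contains at least $1/\gamma$ disjoint windows of length $\tau$ on which $a_1\le a_2-\gamma/2$, followed by as many on which $a_1\ge a_2+\gamma/2$. By \eqref{eq:err} and its symmetric version, $e\ge\gamma x_1/2$ on the first group and $e\ge\gamma(1-x_1)/2$ on the second. If $x_1$ has mean at least $1/3$ on every window of the first group, or at most $2/3$ on every window of the second, then the integral of $e$ over the period is at least $\tau/6$. Otherwise $J_1$ rises by $1/3$ within the period, and the integral is at least $\tau/3$ by \eqref{eq:J}. Dividing by the length of the period gives the claim.
\end{proof}

\begin{remark}[Sharpness]
If both agents wake up and send every $\tau$ time units, Assumption~\ref{as:net} holds and $k$ is of order $t/\tau$. Condition (b) includes all algorithms that send finite bit strings at fixed sampling instants. Algorithm~\ref{alg:fast} satisfies it, because the costs enter only through the choices from countable sets made in the proof of Lemma~\ref{lem:plan}. Within the class of Point 2), the rate $1/(t\log t)$ is therefore attained, while $1/(t\log^{1+\beta}t)$ is impossible for every $\beta>0$. Some restriction is necessary there, since agents that compare $a_1$ and $a_2$ exactly solve \eqref{eq:example} at once. Point 3) needs no restriction and matches Theorem~\ref{thm:track}. Both bounds use linear costs and do not exclude better orders for strongly convex ones.
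\end{remark}

\section{Conclusion}

We have shown that exact and violation-free distributed optimization is possible over one-way, delayed and asynchronous links, for general convex problems with one strictly feasible allocation. Sending only unused budget makes feasibility independent of the network, and a homogeneous barrier makes every update a descent step. Without a common clock, budget must lie idle while it changes hands. This limits the convergence rate and the tracking accuracy, and we have given algorithms that attain the resulting orders.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Fix $p\in\cP_k$. By event $k+B$ some agent holds a descendant of $p$, and an agent that holds one does so forever. While these agents do not form the whole network, one of them sends a packet to another agent outside this set within $B$ events, and the packet is read within $B$ more. So all agents hold descendants by event $k+(2N-1)B$. After $B$ further events, all older packets have been read. This proves Point 1).

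Every agent wakes up in any $B$ consecutive events, so $\lfloor k/B\rfloor\le n_i\le k$ and $|\cP_k|\le N+B(N-1)\le H$. For $k\ge B$, each parcel in $\cP_k$ was created during the last $B$ events, so its weight is at most $\e_{\lfloor k/B\rfloor-1}$. The upper bounds in Point 2) follow from $\sup_n\e_n/\e_{2n}<\infty$.

The total weight changes only when the minimum in \eqref{eq:merge} equals $\e_{n_i}$. Hence it is at least $\e_k$ after event $k$. For $k\ge H$, some parcel in $\cP_{k-H}$ thus has weight at least $\e_k/H$. Up to event $k$, a child of a parcel of weight $w$ has weight at least $\min\{w,\e_k\}/N$. By Point 1), all weights in $\cP_k$ are at least $\e_k/(HN^H)$. For $k<H$ the same bound follows from the initial weights. This proves Point 2).

Two parcels in $\cP_k$ have a common descendant in $\cP_{k+H}$. They are therefore joined by at most $2H$ parent--child relations, each from an event $l\in\{k+1,\dots,k+H\}$. By Point 2) and the definition of $\Delta_l$, the vectors $\br$ of such a parent and child differ by at most $(C\Delta_l/\e_k)^{1/2}$. The triangle inequality gives Point 3).
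\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:plan}]
Divide the clock values into $2q$ slots of length $q$. For the purposes of this procedure, an agent ignores packets stamped in a slot earlier than its own. An agent whose clock skips a slot outputs any fixed point of $X_i$. The output always lies in $X$, so it suffices to treat large $q$. By \eqref{eq:clock}, no slot is then skipped, and for each slot there is a stretch of at least $q-H$ consecutive events after each of which all agents are in that slot.

\textit{Step 1: common averages.} Suppose that agent $i$ enters an odd slot with a vector $\bxi_i\in\R^{M+1}$, $\|\bxi_i\|\le C$, and let $\bar{\bxi}$ be the average of these vectors. The agents run push-sum \cite{kempe}. Each starts from the pair $(\bxi_i,1)$, adds the pairs that it reads, and splits the result equally among itself and its packets. After the first $B+1$ events of the stretch and until its end, every agent and every packet carries a pair, and the pairs sum to $(N\bar{\bxi},N)$.

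By Point 1) of Lemma~\ref{lem:mix}, each pair is a linear combination of the pairs $H$ events earlier, with all coefficients at least $N^{-H}$. Its second component is at most $N$. The ratio of its two components therefore equals $N^{-H}\bar{\bxi}$ plus $1-N^{-H}$ times a convex combination of the earlier ratios. So all ratios are within $Ce^{-\kappa q}$ of $\bar{\bxi}$ at the end of the stretch, and later ratios are convex combinations of these.

In the following even slot, the agents forward the entrywise maximum of their final ratios. By Point 1) of Lemma~\ref{lem:mix}, they all end with the same vector, which is within $Ce^{-\kappa q}$ of $\bar{\bxi}$.

\textit{Step 2: cutting planes.} We apply the center of gravity method \cite{levin} to the dual problem, and recover a primal point from the cuts as in \cite{nemirovski}. Let $S_0=[0,q]^M\times[-q,q]$. For $j=1,\dots,q$, let $\bl^j$ consist of the first $M$ coordinates of the centroid of $S_{j-1}$, or let $\bl^j=\bm0$ if $S_{j-1}$ has zero volume. From a fixed countable dense subset of $X_i$, agent $i$ picks a point $\bz_{i,j}$ that minimizes $f_i+\bl^{j\top}\bg_i$ up to $2^{-q}$. It rounds the values of $(f_i,\bg_i)$ at this point to multiples of $2^{-q}$ and uses them as $\bxi_i$. Step 1 returns a common vector $(F^j,\bG^j)$. Put $L_j(\bl)=F^j+\bl^\top\bG^j$ and
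\[
S_j=\{(\bl,h)\in S_{j-1}:L_j(\bl^j)\le h\le L_j(\bl)\}.
\]
By weak duality, $L_j(\bl^j)\le h_0:=f^\star/N+Ce^{-\kappa q}$ for all $j$.

Gr\"unbaum's theorem \cite{grunbaum} states that a hyperplane through the centroid of a convex body leaves at most a fraction $1-1/e$ of the volume on either side. The centroid of $S_{j-1}$ is not interior to $S_j$, so
\[
\operatorname{vol}S_q\le2q^{M+1}(1-1/e)^q .
\]
Let $\Theta=\max_{\bl\in[0,q]^M}\min_jL_j(\bl)$, and suppose that $\Theta\ge h_0+\gamma$ with $\gamma\in(0,1]$. The functions $L_j$ are uniformly Lipschitz. For large $q$, the set $S_q$ thus contains the product of a cube of side $\kappa\gamma$ with $[h_0,h_0+\gamma/2]$. Comparing volumes gives $\gamma\le Ce^{-\kappa q}$. Hence $\Theta\le f^\star/N+Ce^{-\kappa q}$.

\textit{Step 3: recovery.} By the minimax theorem, there are convex weights $\pi_j$ such that
\[
\sum_j\pi_jF^j+q\Big\|\Big(\sum_j\pi_j\bG^j\Big)_+\Big\|_1=\Theta .
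\]
All agents compute the same weights by a fixed rule and output $\bz_i=\sum_j\pi_j\bz_{i,j}$. Convexity and the accuracy of Step 1 give
\[
f(\bz)+q\|\bg(\bz)_+\|_1\le f^\star+Ce^{-\kappa q}.
\]
This contains the bound on $f(\bz)$. Together with \eqref{eq:repair}, it gives $(q-C)\|\bg(\bz)_+\|_1\le Ce^{-\kappa q}$, which is the bound on $\bg(\bz)$ for large $q$.
\end{proof}

\end{document}
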